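# Deep convolutional Stable neural networks keep weight sharing up to exponentially many channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep convolutional neural network (CNN) with $\alpha$-Stable parameters converges to a Stable process as its number $C$ of channels grows (Bracale et al., 2021). Without pooling this limit, like the Gaussian one, does not record whether weights are shared across positions. We determine how large $C$ must be before the network itself loses the benefit of sharing. For $\alpha<2$, saturating activations and binary images, we expand the finite-channel law to all orders, as a mixture over graphs in which every cycle has probability at most $C^{-1+o(1)}$. We deduce a sharp threshold for Bayesian learning. For recursive majority on $d$ pixels with filter size $G$, the posterior error drops from $1/2$ to $0$ at
$$n^*=(G-1)\,\log_G\!\big(d/\log C\big)\,\log_2 C$$
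examples, for all $C$ between quasi-polynomial in $d$ and $\exp(d^{1-\eta})$. The infinite-channel limit needs order $d$ examples or more, and so does the Gaussian network as soon as $C$ exceeds a fixed power of $d$. A wide Stable CNN can therefore learn from exponentially fewer examples than its own limit.

## 1 Introduction

A convolutional layer is local, and it applies the same weights at every position. With Gaussian parameters and infinitely many channels a CNN becomes a Gaussian process (Novak et al., 2019; Garriga-Alonso et al., 2019). Novak et al. observed that, without pooling, this process is unchanged when weight sharing is removed. Neal (1996) proposed Stable weights as a way to retain hidden features at infinite width. The corresponding deep limits were obtained by Favaro et al. (2020) for fully connected networks and by Bracale et al. (2021) for CNNs. For fully connected networks, Favaro et al. (2023) added convergence rates, and Soto (2024) proved functional convergence and convergence of posteriors for fixed data. These results leave open whether heavy tails let a wide CNN profit from weight sharing, and up to what sample size the limit describes what the network learns.

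We answer both questions for binary images and saturating activations. We prove that:

i) the finite-channel law has an expansion in cycles, with nonnegative terms and exponentially small remainder;

ii) the limit gives the correct posterior prediction for every data set of size at most $(1-\eta)\log_2C$;

iii) any small convolutional teacher is learned at a cost of $\log C$ examples per cycle of its channel graph;

iv) for a class of hierarchical teachers this cost is exact to first order, and learning occurs at a sharp threshold;

v) for recursive majority, the limit and wide Gaussian networks need a number of examples at least linear in the number of pixels.

Wang and Wu (2023) used symmetry to separate narrow CNNs from locally connected networks, with $\tilde O(\log^2d)$ against $\Omega(d)$ examples. Our separation is between a network and its own limit, and the difficulty is to measure how much symmetry survives at finite $C$. Buzaglo et al. (2024) bounded the sample complexity of posterior sampling by planting a narrow teacher in a wide student. We use the same idea. Their bounds, for uniform priors, are linear in $C$, while ours are logarithmic. Castillo and Egels (2025) exploit heavy tails to adapt to smoothness with oversized networks. Rubin et al. (2025) derive sample complexity from large deviations of the prior, which they estimate heuristically. For Gaussian CNNs, Aiudi et al. (2025) study weight sharing when $C$ is proportional to the sample size, and Bassetti et al. (2026) prove large deviation principles.

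Some of our tools also have precedents. Large heavy-tailed weights are known to form locally a Poisson weighted tree (Aldous and Steele, 2004; see Touboul, 2026, for networks). Our count of cycles is analogous to the count of big jumps in Rhee et al. (2019). The simulation lemma behind the expansion is in the spirit of Kalikow (1990) and Keane and O'Brien (1994).

Section 2 fixes notation, and Section 3 defines the network and the learning problem. Section 4 states the theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Materials (SM).

## 2 Notation and definitions

Let $[n]=\{1,\dots,n\}$. The symbol $\log$ denotes the natural logarithm, $\mathbf 1$ a vector of ones, and $\|\cdot\|_{TV}$ the total variation distance. The law $\mathrm{St}(\alpha,\sigma)$ has characteristic function $e^{-\sigma^\alpha|t|^\alpha}$. For a boundedly supported probability $\nu$ on a Euclidean space, $\mathrm{St}(\nu)$ is the symmetric Stable law with characteristic function
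$$t\mapsto\exp\Big\{-\sigma_w^\alpha\int|\langle t,h\rangle|^\alpha\,\nu(\mathrm dh)\Big\}.$$

The *rank* of a connected multigraph is its number of independent cycles, that is, edges minus vertices plus one.

The letter $\kappa$ denotes finite constants that may change from line to line. They depend only on the quantities $\alpha,\sigma_w,\sigma_b,\phi,G$ introduced below. They never depend on the depth, the image size or $C$.

## 3 Stable convolutional networks

**The network.** Let $L\ge2$. Layer $l\in\{0,\dots,L\}$ has a finite set $P_l$ of positions, and $d=\max_l|P_l|\geq 2$. Layer $l\ge1$ has a set $G_l$ of at most $G$ filter offsets and a patch map $P_l\times G_l\to P_{l-1}$, written $(p,g)\mapsto pg$. This covers any spatial dimension, stride and dilation, with circular or no padding. Input channels are absorbed into $P_0$ and $G_1$. An *image* is a point $x\in\{\pm1\}^{P_0}$. For $c\in[C]$ set
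$$f^{(1)}_{c,p}(x)=b^{(1)}_c+\sum_{g\in G_1}W^{(1)}_{c,g}\,x_{pg},\qquad 
f^{(l)}_{c,p}(x)=b^{(l)}_c+\frac1{C^{1/\alpha}}\sum_{c'\in[C]}\sum_{g\in G_l}W^{(l)}_{c,c',g}\,\phi\big(f^{(l-1)}_{c',pg}(x)\big).$$

**Assumptions on the parameters and on the activation function.**

**H1)** All parameters are independent. The weights are $\mathrm{St}(\alpha,\sigma_w)$ and the biases are $\mathrm{St}(\alpha,\sigma_b)$, with $\sigma_w,\sigma_b>0$. Except in Theorem 4(b), $0<\alpha<2$.

**H2)** The function $\phi:\mathbb R\to[-1,1]$ has finitely many discontinuities, and $|\phi(u)-\mathrm{sign}(u)|\le a_0/|u|$ for some $a_0$ and all $u\ne0$.

Examples are tanh, erf, softsign and sign.

**The network on $K$ inputs and its limit.** Fix images $x_1,\dots,x_K$. View $f^{(l)}_c$ and $h^{(l)}_c=\phi(f^{(l)}_c)$ as vectors indexed by $P_l\times[K]$, and put $(S_gh)_{p,k}=h_{pg,k}$. Let $\nu_l$ be the empirical law of $h^{(l)}_1,\dots,h^{(l)}_C$. Given the lower layers, the channels of layer $l\ge 2$ are independent and distributed as
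$$b\mathbf 1+\sum_{g\in G_l}Y_g,\qquad b\sim\mathrm{St}(\alpha,\sigma_b),\quad Y_g\sim\mathrm{St}(\nu_{l-1}\circ S_g^{-1}),\tag{1}$$
with independent summands.

We define the network with $C=\infty$ by the same recursion, with $\nu_{l-1}$ equal to the law of $h^{(l-1)}_1$. This is the limit found by Bracale et al. (2021). In that limit, the law at one position involves only one-position marginals of the previous layer. It is therefore the same with or without weight sharing.

**Teachers.** A *teacher* of depth $l\le L$ is a deterministic, unscaled CNN with the same patch maps and with sign activation. It has finitely many channels in each layer and exactly one in layer $l$. We require that:

- its weights and biases are integers of modulus at most $w$, where $w\geq 1$;
- no pre-activation vanishes on any image;
- each channel below layer $l$ has a nonzero outgoing weight.

Its output at $p\in P_l$ is denoted by $\tau_p(x)\in\{\pm1\}$. Its *channel graph* has one vertex per channel and one edge per nonzero weight of layers $2,\dots,l$. The *size* $s$ is the number of vertices plus edges, and the *rank* $r$ is the rank of this graph. Thus $r$ counts the times that a channel is reused.

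**Bayesian learning.** Fix $o\in P_L$, write $f=f^{(L)}_{1,o}$, and let $\Pi_C$ be the law of $f$. We use the logistic likelihood $\varsigma(yf(x))$, where $\varsigma(u)=1/(1+e^{-u})$. The posterior given $n$ labelled images has normalizing constant
$$Z_n=\int\prod_{i\le n}\varsigma(y_if(x_i))\,\Pi_C(\mathrm df).$$
Suppose that the images are iid from a law $\mu$ and are labelled by the output $\tau=\tau_o$ of a teacher of depth $L$. Define
$$\mathrm{err}(f)=\mathbb E_{x\sim\mu}\,\varsigma(-\tau(x)f(x)),\qquad \mathcal E_n(C)=\mathbb E\int\mathrm{err}(f)\,\Pi_C(\mathrm df\mid\text{data}).$$
So $\mathcal E_n(C)$ is the probability that a label drawn from the posterior predictive law at a new image is wrong.

## 4 Main theorems: the cost of sharing weights

**Diagrams.** Fix an integer $B$. The random *diagram* $\mathcal D$ is grown downwards from its root, which is channel 1 of layer $L$. Each node $c$ of a layer $l\ge2$ draws, for every $g\in G_l$, $B$ independent uniform labels in $[C]$. The distinct labels are the nodes of layer $l-1$, and each draw is an edge. A draw is a *repeat* if its label was already drawn in that layer. The number of repeats is $\mathrm{rank}(\mathcal D)$. For $C=\infty$ all labels are distinct, and $\mathcal D$ is a tree.

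Each node $c$ carries a set $A_c$ of *demanded positions*. For the root this set is $P_L$. For any other node $c'$ it is the union of the sets $A_cg$ over the edges $(c,g)$ that point to $c'$.

Suppose that in each dimension we are given a Markov kernel $Q$ that takes $B$ vectors and returns one. A diagram is *evaluated* upwards, with independent randomness at every step, and node $c$ receives a value in $\mathbb R^{A_c\times[K]}$.

- A node of layer 1 receives a copy of $f^{(1)}_1$ restricted to $A_c\times[K]$.
- A higher node receives $b\mathbf 1+\sum_gY_g$, with $b\sim\mathrm{St}(\alpha,\sigma_b)$. Here $Y_g$ is obtained by applying $Q$ to the vectors $(\phi(z_{pg,k}))_{p\in A_c,k\in[K]}$, as $z$ runs through the values of the $B$ nodes drawn by $(c,g)$.

Let $\Pi^{\mathcal D}(\cdot\mid x_{1:K})$ be the law of the value of the root. The images enter it only through layer 1.

**Theorem 1** [SM A]. *For all $K,T\ge1$ there are $B$, $Q$ and $N$, with*
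$$\log N\le\kappa L\big(L\log^3(KLd)+\log T\big),$$
*such that for all $N\le C\le\infty$ and all images $x_1,\dots,x_K$,*
$$\big\|\mathrm{Law}(f^{(L)}_1)-\mathbb E\,\Pi^{\mathcal D}(\cdot\mid x_{1:K})\big\|_{TV}\le e^{-T},\qquad \mathbb P(\mathrm{rank}(\mathcal D)\ge k)\le (N/C)^k\quad(k\ge1).$$

The rank-zero term is the infinite-channel limit, up to $e^{-T}$. Since $\log N$ is only logarithmic in $T$, the remainder can be made smaller than any power of $1/C$. The theorem thus controls rare events of the prior, and these decide the posterior. Its first order already shows when the limit can be trusted.

**Corollary 1** [SM A]. *Fix $\eta\in(0,1)$. Let $C\to\infty$ with $\log C\ge(L+\log d)^6$, and let $n\le(1-\eta)\log_2C$. The posterior predictive probabilities under $\Pi_C$ and $\Pi_\infty$ differ by $o(1)$, uniformly over test images and over arbitrarily labelled training sets of size $n$.*

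**Learning a teacher.** With more examples, the posterior can afford cycles.

**Theorem 2** [SM B]. *For every law $\mu$, every teacher of depth $L$, every $n\geq 1$ and every finite $C\ge s$,*
$$\mathcal E_n(C)\le\frac{r\log C+\kappa s\log(nswd)}{n}.$$
*If $r=0$, the bound also holds for $C=\infty$, without its first term.*

**The sharp threshold.** Let $G\ge3$. In the *hierarchical model*, $G_l=[G]$, the set $P_l$ consists of the words of length $L-l$ over $[G]$, and $pg$ is concatenation. The stride thus equals the filter size, and $d=G^L$. Images are uniform.

A *gate* is a function $\chi(z)=\mathrm{sign}\langle\theta,z\rangle$ on $\{\pm1\}^G$, with $\langle\theta,z\rangle$ never zero, that depends on all its coordinates. The target $\tau$ applies a gate $\chi_l$ at every position of layer $l$. It is a one-channel CNN whose filters use all their entries. If every gate is the majority function, $\tau$ is *recursive majority*.

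**Theorem 3** [SM C]. *In the hierarchical model let $L\to\infty$ with $\log C\ge L^6$. Assume one of the following:*

*(a) $\tau$ is recursive majority, and $\log C\le d^{1-\eta_0}$ for a fixed $\eta_0>0$;*

*(b) the gates are arbitrary, and $\log C=d^{o(1)}$.*

*Put $r^*=(G-1)\log_G(d/\log C)$ and $n^*=r^*\log_2C$. Then, for every fixed $\varepsilon\in(0,1/2)$,*
$$\Pi_C(\mathrm{err}(f)\le\varepsilon)=C^{-(1+o(1))r^*},$$
*and, for every fixed $\eta\in(0,1)$,*
$$\mathcal E_n(C)\to\tfrac12\quad\text{if }n\le(1-\eta)n^*,\qquad\qquad \mathcal E_n(C)\to0\quad\text{if }n\ge(1+\eta)n^*.$$

This is an all-or-nothing transition in the sense of Reeves et al. (2019). The exponent $r^*$ is attained by a network that spends $G-1$ cycles on each layer whose receptive field exceeds roughly $\log C$ pixels, and that learns smaller features separately at each position. The main content of the theorem is that no other use of the $C$ channels, including any cooperation of many small weights, is cheaper to first order.

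**Theorem 4** [SM D]. *Let $\tau$ be recursive majority. For every $\varepsilon>0$ there is $c_\varepsilon>0$ such that $\mathcal E_n(C)\ge\frac12-\varepsilon$ for all large $L$ and all $n\le c_\varepsilon d$, in each of the following cases:*

*(a) $\alpha<2$ and $e^d\le C\le\infty$;*

*(b) $\alpha=2$, $\phi$ has two bounded continuous derivatives, and $d^\kappa\le C\le\infty$.*

For example, take $\phi=\tanh$ and $\log C\approx L^6$. On any $d$ images, the Stable CNN is within $C^{-1+o(1)}$ of its limit in total variation. Yet it learns recursive majority from $O(\log^7d)$ examples. Its limit needs $\Omega(d)$ examples, and so does the Gaussian CNN with the same number of channels.

Taking instead $\log C\approx\sqrt d$ shows that the limit posterior can be wrong at $n=O(\log C\log\log C)$. Corollary 1 is therefore optimal up to a factor of order $\log\log C$.

## 5 Conclusions

In a wide Stable CNN, reusing a channel costs a factor $1/C$ of prior mass, which about $\log_2C$ labels repay. The infinite-channel limit discards all such events. It describes learning in general only when $C$ is nearly exponential in the sample size. On hierarchical tasks, heavy tails preserve the benefit of weight sharing far beyond the number of channels at which Gaussian weights lose it.

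Several questions remain. The exact constant is proved for one-channel teachers, and we do not know the optimal number of cycles for a general target. The lower bound in Theorem 3 requires $C$ to be at least quasi-polynomial in $d$, although Theorem 2 does not. Unbounded activations and real-valued images are not covered. Finally, the results concern the exact posterior, and they do not provide an efficient way to sample from it.

---

# SUPPLEMENTARY MATERIALS

## SM: Stable random variables

We use two standard representations of $Y\sim\mathrm{St}(\nu)$ for $\alpha<2$ (Samorodnitsky and Taqqu, 1994). Both follow by computing characteristic functions with Campbell's formula.

**S1)** Let $\Gamma_j$ be the arrival times of a unit Poisson process, let $Z_j$ be iid standard Gaussian, and let $h_j$ be iid from $\nu$, all independent. Then
$$Y\overset d=\sum_j\sqrt{v_j}\,Z_jh_j,\qquad v_j=c_1\Gamma_j^{-2/\alpha},$$
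for a constant $c_1=c_1(\alpha,\sigma_w)$.

**S2)** Let $\lambda(\mathrm d\xi)=c_2|\xi|^{-1-\alpha}\mathrm d\xi$ be the Lévy measure of $\mathrm{St}(\alpha,\sigma_w)$, and let $\delta>0$. Then
$$Y\overset d=\sum_i\xi_ih_i+\zeta.$$
The finitely many *jumps* $\xi_i$ form a Poisson process with intensity $\lambda$ on $\{|\xi|>\delta\}$, the $h_i$ are iid from $\nu$, and $\zeta$ is independent and centered. If $\nu$ is carried by vectors with entries in $[-1,1]$, each coordinate of $\zeta$ has variance at most $\kappa\delta^{2-\alpha}$.

We can construct the network by applying S2 to every $Y_g$ in (1). Each jump then has a *mark*, uniform in $[C]$, which selects a channel of the previous layer. For $C=\infty$, each jump has its own independent channel, constructed recursively in the same way. Given all jumps, marks, biases and first-layer weights, and given the lower layers, the remainders $\zeta$ of a layer are centered and obey the variance bound.

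## SM: two lower bounds on prior mass

**Lemma 1.** *For every $\delta>0$ there is $c_\delta>0$ such that $Z_n\ge c_\delta2^{-(1+\delta)n}$ for all $n$, all data and all $C\le\infty$.*

*Proof.* Use S2 at a level $\delta'$. Let $E$ be the event that the output channel has no jumps and has bias of modulus at most $\delta'$. Its probability is bounded below uniformly in $C$ and $L$. For small $\delta'$ we have $\mathbb E[|f(x)|\mid E]\le\delta\log2$ for every $x$. Since $\log\varsigma(u)\ge-\log2-|u|$, Jensen's inequality gives $Z_n\ge\mathbb P(E)2^{-(1+\delta)n}$. ∎

**Lemma 2.** *Consider a teacher of depth $l$. Let $R\ge\kappa sw$ and $C\ge s$. If $r=0$ we allow $C=\infty$, with $C^{-r}=1$. There is an event $E$ with $\mathbb P(E)\ge C^{-r}R^{-\kappa s}$ such that, for every image $x$,*
$$\mathbb P\big(\tau_p(x)f^{(l)}_{1,p}(x)\ge R/2\ \text{ for all }p\in P_l\ \big|\ E\big)\ge1-\kappa sd/R^2 .$$

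*Proof.* Use S2 with $\delta=1$. We embed the channels of the teacher from the top down, sending its output channel to channel 1. Suppose that layer $j$ has been embedded. Of the embedded channels we require the following.

1. Each bias is within 1 of $R$ times the teacher's bias. If $j=1$, the same holds for each weight.
2. Let $j\ge2$, and let $\theta_1,\dots,\theta_m$ be the nonzero incoming weights of a teacher channel at offset $g$. The corresponding $Y_g$ has exactly $m$ jumps, and $|\xi_i-R\theta_i|\le1$ for each $i$. Here the jumps are listed in random order.
3. Two of these jumps in layer $j$ have equal marks exactly when their teacher edges come from the same channel.

Requirement 3 defines the embedding of layer $j-1$. Let $E$ be the event that all requirements hold in all layers.

The variables of each layer are independent of those above it. The Stable density and the density of $\lambda$ are at least $\kappa^{-1}(1+|u|)^{-1-\alpha}$, and $m!\le R^m$. Requirements 1 and 2 therefore contribute, over all layers, a factor of at least $R^{-\kappa s}$.

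Suppose that the teacher has $k$ edges from $v$ channels of layer $j-1$ into layer $j$. Then requirement 3 has probability
$$\frac{C(C-1)\cdots(C-v+1)}{C^k}\ge e^{-v}C^{v-k}.$$
The differences $k-v$ sum to $r$. For $C=\infty$ and $r=0$, requirement 3 is automatic. This proves the bound on $\mathbb P(E)$.

Fix $x$ and condition on $E$. By Chebyshev's inequality, outside an event of probability $\kappa sd/R^2$, the total remainder has modulus at most $R/4$ at every embedded channel and position. We show by induction on the layer that every embedded pre-activation then has the teacher's sign and modulus at least $R/2$.

By H2 and the induction hypothesis, each incoming activation is within $2a_0/R$ of the teacher's. Hence the pre-activation differs from $R$ times the teacher's by at most
$$s(1+2a_0w)+G+1+R/4\le R/2.$$
The teacher's pre-activation is a nonzero integer, which completes the induction. ∎

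## SM A

Here we prove Theorem 1. Say that $h_1,\dots,h_M$ *$\Lambda$-dominate* a set $H$ if
$$\langle t,h\rangle^2\le\Lambda\sum_{j\le M}\langle t,h_j\rangle^2\qquad\text{for all }t\text{ and all }h\in H.$$
This property is preserved by adding vectors to the list and by taking linear images.

The *patch* of $(p,k)\in P_l\times[K]$ is the vector of the pixels of $x_k$ at the positions $pg_l\cdots g_1$, indexed by $G_l\times\dots\times G_1$. Let $H_l$ be the set of $h\in[-1,1]^{P_l\times[K]}$ whose entries depend only on the patch. By induction from (1), $h^{(l)}_c\in H_l$ almost surely for every $C\le\infty$. Put $D=KLd$.

We need three lemmas.

**L1)** Let $\Lambda\ge1$, and let $M\ge T_1\ge6$ be integers. There is an integer $B$ with $M\le B\le(\Lambda M)^\kappa$, and in each dimension a kernel $Q$, such that every probability $\nu$ carried by a bounded set $H$ satisfies
$$\|\mathrm{St}(\nu)-\nu^{\otimes B}Q\|_{TV}\le3e^{-T_1}+\nu^{\otimes M}(h_1,\dots,h_M\text{ do not }\Lambda\text{-dominate }H).$$

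**L2)** There is an integer $\Lambda$, independent of the images, with $\log\Lambda\le\kappa L\log^3D$ and the following property. For $C=\infty$ and each $l<L$, the vectors $h^{(l)}_1,\dots,h^{(l)}_\Lambda$ $\Lambda$-dominate $H_l$ with probability at least $1/2$.

**L3)** Take $\Lambda$ from L2, $M=4T_1\Lambda$, and $B,Q$ from L1. Put $N_1=M(GB)^L$. If $eN_1^2\le C\le\infty$, the total variation distance in Theorem 1 is at most $N_1^{2L}e^{-T_1}$.

### Proof of L1

The largest terms of S1 form a Gaussian vector. We show that this vector absorbs almost all the remaining terms, so that their directions never have to be inspected.

Set $p_j=T_1\Lambda(30M/j)^{2/\alpha}$. Since $\alpha<2$, there is a smallest $J\ge M$ with $\sum_{j>J}p_j\le1$. Put $B=J+T_1$, so that $B\le(\Lambda M)^\kappa$. Define
$$\Omega=\{\Gamma_M\le4M,\ \ \Gamma_j\ge e^{-2}j\text{ for all }j>J\}.$$
We have $\mathbb P(\Gamma_M>4M)\le2^Me^{-2M}$ and $\mathbb P(\Gamma_j<e^{-2}j)\le(e^{-2}j)^j/j!\le e^{-j}$. Hence $\mathbb P(\Omega^c)\le2e^{-M}$. On $\Omega$ we have $v_j/v_M\le(30M/j)^{2/\alpha}$ for $j>J$.

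Condition on all $\Gamma_j$ and $h_j$. Suppose that $\Omega$ holds and that $h_1,\dots,h_M$ $\Lambda$-dominate $H$. Put
$$\Sigma=\sum_{j\le J}v_jh_jh_j^\top,\qquad\gamma=\mathcal N(0,\Sigma/T_1),\qquad\gamma_j=\mathcal N(0,v_jh_jh_j^\top).$$
The conditional law of $Y$ is $\gamma^{*T_1}*\gamma_{J+1}*\gamma_{J+2}*\cdots$.

For $j>J$ we have $\Sigma\succeq(v_M/\Lambda)h_jh_j^\top$. So $h_j$ lies in the range of $\Sigma$ and, with $\Sigma^+$ the pseudoinverse,
$$u_j:=T_1v_j\,h_j^\top\Sigma^+h_j\le T_1\Lambda v_j/v_M\le p_j.$$
On the range of $\Sigma$, the density ratio of $\gamma*\gamma_j$ to $\gamma$ is smallest at the origin. There it equals $(1+u_j)^{-1/2}\ge1-p_j$. Consequently
$$\gamma*\gamma_j=(1-p_j)\,\gamma+p_j\,\mathcal R_j(h_j)\tag{2}$$
for a probability measure $\mathcal R_j(h_j)$ determined by $\Sigma$, $v_j$ and $h_j$. The first term does not involve $h_j$.

Let $\mathcal I$ contain each $j>J$ independently with probability $p_j$. For a set $I$ with $|I|<T_1$, let $m_I$ be the convolution of $\gamma^{*(T_1-|I|)}$ with the measures $\mathcal R_j(h_j)$, $j\in I$. Each such $m_I$ contains a factor $\gamma$. Apply (2) successively for $j=J+1,\dots,J'$, and discard any term once it has used up all $T_1$ factors. This gives the inequality of measures
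$$\gamma^{*T_1}*\gamma_{J+1}*\dots*\gamma_{J'}\ \ge\sum_{I\subset(J,J'],\ |I|<T_1}\mathbb P\big(\mathcal I\cap(J,J']=I\big)\,m_I .$$
Bound each weight below by $\mathbb P(\mathcal I=I)$, let $J'\to\infty$, and remove the conditioning. We obtain
$$\mathrm{St}(\nu)\ \ge\ m:=\mathbb E\big[\,m_{\mathcal I}\,;\ \Omega,\ |\mathcal I|<T_1,\ h_1,\dots,h_M\ \Lambda\text{-dominate }H\,\big].$$

Now define $Q(\cdot\mid h_1,\dots,h_B)$. Draw $(\Gamma_j)$ and $\mathcal I$, and return $0$ unless $\Omega$ holds and $|\mathcal I|<T_1$. Assign $h_{J+1},h_{J+2},\dots$ to the elements of $\mathcal I$ in increasing order. Return $0$ unless $h_1,\dots,h_M$ $\Lambda$-dominate the assigned vectors. Otherwise return a sample from $m_{\mathcal I}$, formed with the assigned vectors.

This kernel depends on neither $\nu$ nor $H$. Since the $h_j$ are iid, $\nu^{\otimes B}Q\ge m$. Two probabilities that both dominate $m$ are at distance at most one minus the mass of $m$. Finally, $\mathbb P(|\mathcal I|\ge T_1)\le1/T_1!\le e^{-T_1}$. ∎

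### Proof of L2

Let $U$ be the set of distinct patches at layer $l$, so that $|U|\le D$. A *literal* prescribes one coordinate of a patch. We claim that for every $t\in\mathbb R^U$ there is a conjunction $F$ of at most $\log_2D$ literals such that
$$\Big|\sum_{u\in U,\ u\text{ satisfies }F}t_u\Big|\ge\vartheta\|t\|_\infty,\qquad\vartheta=(2D)^{-1-\log_2D}.\tag{3}$$

Assume $t\neq0$. Call a literal *rare* if at most half of $U$ satisfies it. Two distinct points differ in some coordinate, so at most one point satisfies no rare literal.

Suppose that $|t_u|<\|t\|_\infty/(2D)$ for every $u$ satisfying a rare literal. Then the exceptional point attains $\|t\|_\infty$, and the sum over all of $U$ has modulus at least $\|t\|_\infty/2$. Otherwise, restrict to a rare literal satisfied by some $u$ with $|t_u|\ge\|t\|_\infty/(2D)$, and repeat. Each restriction at least halves the set, and it loses at most a factor $2D$ in the sup norm. This proves (3).

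A conjunction $F$ of $m\le\log_2D$ literals is computed by a teacher of rank $0$, with $s\le\kappa L\log D$ and $w\le D$. Each literal $z_i\in\{\pm1\}$ is copied upwards along its own chain of channels, and the output is $\mathrm{sign}(\sum_iz_i-m+1)$.

Apply Lemma 2 with $R=\kappa LD^2/\vartheta$, and take a union bound over the $K$ images. By H2, with probability at least $\pi=\exp(-\kappa L\log^3D)$, the vector $h^{(l)}_1$ is within $\vartheta/(2D)$ in sup norm of $2\cdot1_F-1$.

There are at most $n_F=(2G^L+1)^{\log_2D}$ such conjunctions. Let $\Lambda$ be the smallest integer exceeding both $\pi^{-1}\log(2n_F)$ and $(2D/\vartheta)^2$. With probability at least $1/2$, the $\Lambda$ independent channels contain such an approximation $h_F$ for every $F$, including the empty conjunction.

Suppose that this happens. Given $t\in\mathbb R^{P_l\times[K]}$, sum its entries over equal patches to get $\bar t\in\mathbb R^U$, and choose $F$ for $\bar t$ by (3). Then
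$$|\langle t,h_F\rangle+\langle t,h_\emptyset\rangle|\ge\vartheta\|\bar t\|_\infty .$$
So one of the two terms has modulus at least $\vartheta\|\bar t\|_\infty/2$. Every $h\in H_l$ satisfies $|\langle t,h\rangle|\le D\|\bar t\|_\infty$, and domination follows. ∎

### Proof of L3

A *request* at layer $l$ is a list of distinct channels of that layer, each with a set of demanded positions. A diagram can be grown from any request and evaluated. For requests of at most $M$ channels it has at most $N_1$ draws, even if the roots are themselves counted as draws. Given the past, each draw is a repeat with probability at most $N_1/C$. Hence
$$\mathbb P(\text{at least }k\text{ repeats})\le(N_1^2/C)^k.\tag{4}$$

Define two quantities, each as a supremum over $eN_1^2\le C\le\infty$.

- $\varepsilon_l$ is the largest total variation distance between the true law of the requested values and the law obtained by growing and evaluating a diagram. The maximum is over requests of at most $M$ channels at layer $l$.
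- $\delta_l$ is the probability that $M$ independent draws from $\nu_l$ fail to $\Lambda$-dominate $H_l$, averaged over $\nu_l$.

Put $u_0=3e^{-T_1}$ and $u_l=3e^{-T_1}+\max_{j\le l}\delta_j$.

*Step 1: $\varepsilon_l\le N_1u_{l-1}$.* Clearly $\varepsilon_1=0$. For $l\ge2$, condition on the true layer $l-1$. The vectors $Y_g$ of the requested channels, restricted to their demanded positions, are independent. Each has law $\mathrm{St}(\nu)$ for a linear image $\nu$ of $\nu_{l-1}$.

Replace each of them by $Q$ applied to $B$ uniformly drawn channels, or to $B$ fresh channels if $C=\infty$. By L1, after averaging, each replacement costs at most $u_{l-1}$.

The drawn labels define a request at layer $l-1$, and they are independent of the true lower layers. Given the labels, the output depends on the true network only through the values in this new request. We may therefore condition on the labels and repeat the procedure, down to layer 1. There are at most $N_1$ replacements in all.

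*Step 2: $\delta_l\le(M+1)\varepsilon_l+2e^{-T_1}$ for $l<L$.* Draw $M$ uniform labels at layer $l$, each demanding all of $P_l$. At a cost $\varepsilon_l$, replace their values by those of the evaluated diagram. By (4), there are fewer than $T_1$ repeats with probability at least $1-e^{-T_1}$.

Call a root draw *clean* if its connected component contains no repeat. A component with $j$ root draws contains at least $j-1$ repeats. If it contains any repeat, it thus contains at least $j/2$. So fewer than $2T_1$ root draws are not clean. Split the root draws into $4T_1$ groups of $\Lambda$. At least $2T_1$ groups are entirely clean.

Given the diagram, the values at the clean roots are independent. Each has the law of the evaluated tree, which is within $\varepsilon_l$ of the true law for $C=\infty$. By L2, the probability that no clean group dominates $H_l$ is at most $4^{-T_1}+M\varepsilon_l$. This proves Step 2.

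The two steps give $u_l\le(2+(M+1)N_1)u_{l-1}\le N_1^2u_{l-1}$. Hence $\varepsilon_L\le3N_1^{2L-1}e^{-T_1}\le N_1^{2L}e^{-T_1}$. ∎

### Conclusion: L1 + L2 + L3

We have $\log N_1\le\kappa L\log(\Lambda T_1)$. Choose $T_1=\lceil\kappa_1\Lambda TL^4\rceil$, with $\kappa_1$ a large constant. Since $\log(\Lambda T_1)\le4\sqrt{T_1}$ and $L^2\le\sqrt{T_1/\kappa_1}$, we get $2L\log N_1\le T_1/2$. The bound of L3 is then at most $e^{-T}$.

Take $N=eN_1^2$. The bound on the rank is (4), and the bound on $\log N$ follows from L2. ∎

### Proof of Corollary 1

Apply Theorem 1 with $K=n+1$ and $T=\log C$, both to $C$ and to $\infty$. Here $\log N\le\kappa(\log C)^{5/6}$. A diagram of rank zero is the tree, so the two priors on these $K$ images are at distance at most $(N+2)/C=C^{-1+o(1)}$.

A predictive probability is a ratio $Z_{n+1}/Z_n\le1$ of integrals of $[0,1]$-valued functions. Lemma 1 with $\delta=\eta$ gives $Z_n\ge c_\eta C^{-(1-\eta^2)}$. The two ratios therefore differ by at most $C^{-\eta^2+o(1)}$. ∎

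## SM B

Here we prove Theorem 2. Apply Lemma 2 with $R=\kappa nswd$, for a large $\kappa$. Fix the training images. Given $E$, with probability at least $1/2$ all $n$ margins are at least $R/2$, and the likelihood is then at least $1/2$. For every training sample we therefore have
$$Z_n\ge e^{-t},\qquad t=r\log C+\kappa s\log(nswd).\tag{5}$$

For fixed $f$, the expectation of the likelihood over the training images is $(1-\mathrm{err}(f))^n$. Hence
$$\mathbb E\,\Pi_C(\mathrm{err}>u\mid\text{data})\le e^t\int_{\{\mathrm{err}>u\}}(1-\mathrm{err}(f))^n\,\Pi_C(\mathrm df)\le e^{t-nu}.\tag{6}$$
Integrating $\min(1,e^{t-nu})$ over $u>0$ gives $\mathcal E_n(C)\le(t+1)/n$. ∎

## SM C

Here we prove Theorem 3. Put $\mathrm{cor}(f)=\mathbb E_x[\tau(x)\tanh(f(x)/2)]$, so that $\mathrm{err}=(1-\mathrm{cor})/2$. We show that a diagram with few cycles is invariant under so many pixel flips that it cannot correlate with $\tau$.

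For $p\in P_l$, let $\tau_p(x)$ be the value computed by the target at $p$. Gates are odd, so $\tau_p(x)$ is a uniform sign. For $a\in\{\pm1\}^{P_0}$, write $ax$ for the pixelwise product, and put
$$\rho_p(a)=\mathbb E_x[\tau_p(x)\tau_p(ax)].$$
Write $\rho$ for the value at the root.

Expand each gate as $\chi_l(z)=\sum_S\hat\chi_l(S)\prod_{g\in S}z_g$. Then $\hat\chi_l(\emptyset)=0$ and $\sum_S\hat\chi_l(S)^2=1$. For a pixel $p$ we have $\rho_p=a_p$. For $p\in P_l$ with $l\geq1$, independence of the subtrees gives
$$\rho_p=\sum_S\hat\chi_l(S)^2\prod_{g\in S}\rho_{pg}.\tag{7}$$
Bounding the modulus of each product by the average of the moduli of its factors yields
$$|\rho_p|\le\sum_gq_l(g)\,|\rho_{pg}|,\qquad q_l(g)=\sum_{S\ni g}\frac{\hat\chi_l(S)^2}{|S|}.\tag{8}$$

Each $q_l$ is a probability vector. There are finitely many gates, and each depends on all its coordinates, so $q_l(g)\ge q_0$ for some $q_0=q_0(G)>0$. Put
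$$\beta=\max_l\sum_gq_l(g)^2\in[1/G,\,1-q_0].$$
For majority, $\beta=1/G$. Let $q$ be the law on words under which the letters are independent, with laws $q_L,q_{L-1},\dots$

We need three more lemmas.

**L4)** For every $\varepsilon>0$ there is $c>0$ such that, if $p\in P_l$ and $a$ is uniform on the pixels below $p$, then $\mathbb P(|\rho_p(a)|>\varepsilon)\le2\exp(-c\beta^{-l})$.

**L5)** Let $\mathcal D$ have rank at most $r$. There is a subgroup $\mathcal A$ of $\{\pm1\}^{P_0}$ such that $\Pi^{\mathcal D}(\cdot\mid ax_1,\dots,ax_K)$ does not depend on $a\in\mathcal A$, and such that the following holds. Call $p\in P_l$ *free* if a uniform $a\in\mathcal A$ is uniform on the pixels below $p$. For each $l\in[L]$,
$$q(\text{non-free positions of }P_l)\le r\,(1-q_0)^{L-l-r/(G-1)}.$$

**L6)** Let $x_1,\dots,x_K$ be iid uniform. Let $Y\in\mathbb R^K$ be drawn from a kernel of these images that is invariant under a subgroup $\mathcal A$, as in L5. Let $\varepsilon\in(0,1)$, $m=\lceil2/\varepsilon^2\rceil$, and let $a$ be uniform in $\mathcal A$. Then
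$$\mathbb P\Big(\Big|\frac1K\sum_k\tau(x_k)\tanh\frac{Y_k}2\Big|\ge\varepsilon\Big)^m\le m^2\Big[\mathbb P\big(|\rho(a)|>\varepsilon^2/4\big)+2e^{-K\varepsilon^4/32}\Big].$$

### Proof of L4

The variables $\rho_{pg}$, $g\in[G]$, are independent, and they are centered by induction from (7). The products in (7) are therefore orthogonal. So the second moment $m_l$ of $\rho_p$ satisfies
$$m_l=\sum_S\hat\chi_l(S)^4\,m_{l-1}^{|S|}\le m_{l-1}\sum_S\hat\chi_l(S)^4.$$
A gate is monotone in each coordinate and depends on at least two of them. Hence it is not a signed monomial, and the last sum is less than one, uniformly over the finitely many gates.

Choose $j=j(\varepsilon,G)$ such that $m_j\le\varepsilon^2/4$. For $l\ge j$, iterate (8) down to layer $j$. This bounds $|\rho_p|$ by a convex combination of independent $[0,1]$-valued variables, each with mean at most $\varepsilon/2$. The squared coefficients sum to at most $\beta^{l-j}$. Hoeffding's inequality gives the bound $\exp(-\varepsilon^2\beta^{j-l}/2)$. For $l<j$ the claim is trivial once $c$ is small. ∎

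### Proof of L5

We build a partition $\mathcal P_j$ of $P_j$, for $j=L,\dots,1$, such that every demanded set of layer $j$ lies in a single block. The partition $\mathcal P_L$ is trivial.

Given $\mathcal P_{j+1}$, the sets $\Delta g$, with $\Delta\in\mathcal P_{j+1}$ and $g\in[G]$, partition $P_j$. For each edge $(c,g)$ of $\mathcal D$ into layer $j$, the set $A_cg$ lies in one of them. For each node of layer $j$, merge the sets that correspond to its incoming edges. The result is $\mathcal P_j$. Each repeat causes at most one pairwise merge, so
$$\sum_{j=1}^{L-1}\big(G|\mathcal P_{j+1}|-|\mathcal P_j|\big)\le r,\tag{9}$$
and every term of the sum is nonnegative.

Let $\mathcal A$ consist of those $a$ for which $a_{pg}$ depends only on $g$ and on the block of $p\in P_1$. At a node $c$ of layer 1, replacing each $x_k$ by $ax_k$ has the same effect on $A_c$ as changing the signs of some weights $W^{(1)}_{c,g}$. These weights are independent and symmetric, which proves the invariance.

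Form the *block graph*, whose vertices are the blocks of all layers. For each $g$, it has an edge from $\Delta$ to the block containing $\Delta g$. It is connected, and its rank is the left side of (9). A word defines a path from the root that ends at the block of that word.

*At most $r$ blocks of $\mathcal P_l$ contain a non-free position.* Restrict the block graph to layers $1,\dots,l$. If $p$ is not free, then two different words lead from its block to the same block of $\mathcal P_1$. The component of its block therefore contains a cycle.

Consider a component with $k$ edges, $u$ vertices in layer $l$ and $v$ lower vertices. Always $k-v\ge0$, and $k-v\ge u$ if the component contains a cycle. By (9), the numbers $k-v$ sum to at most $r$. The claim follows.

*Each $\Delta\in\mathcal P_l$ has $q(\Delta)\le(1-q_0)^{L-l-r/(G-1)}$.* Consider the union of all paths from the root to $\Delta$. This connected subgraph has rank at most $r$. Its rank is the sum of (out-degree $-\,1$) over its vertices other than $\Delta$, and these terms are nonnegative. So at most $r/(G-1)$ of its vertices keep all $G$ outgoing edges.

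At least $L-l-r/(G-1)$ of the layers above $l$ therefore contain no such vertex. In each of these layers, a $q$-random word leaves the subgraph with conditional probability at least $q_0$. This proves the bound on $q(\Delta)$, and with it L5. ∎

### Proof of L6

We use the near-orthogonality argument familiar from statistical query bounds (Blum et al., 1994). Give $\mathbb R^K$ the inner product normalized by $1/K$. Put $v=(\tanh(Y_k/2))_k$ and $t_a=(\tau(ax_k))_k$.

By invariance, $(ax_{1:K},Y)$ has the same law as $(x_{1:K},Y)$. The probability in L6 is therefore $\mathbb E\pi$, where
$$\pi=\mathbb P_a(|\langle v,t_a\rangle|\ge\varepsilon\mid x_{1:K},Y).$$
By Jensen's inequality, $(\mathbb E\pi)^m\le\mathbb E\pi^m$. The latter is the probability that $|\langle v,t_{a_i}\rangle|\ge\varepsilon$ for each of $m$ independent uniform elements $a_i\in\mathcal A$.

On this event some signed sum of the unit vectors $t_{a_i}$ has norm at least $m\varepsilon$. Expanding its square shows that
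$$|\langle t_{a_i},t_{a_j}\rangle|\ge\varepsilon^2-1/m\ge\varepsilon^2/2\qquad\text{for some }i\ne j.$$
Given $a_i$ and $a_j$, this inner product is an average of $K$ independent signs with mean $\rho(a_ia_j)$. The product $a_ia_j$ is uniform in $\mathcal A$. Hoeffding's inequality and a union bound over the pairs finish the proof. ∎

### Conclusion: L4 + L5 + L6

Under either hypothesis of Theorem 3, $r^*$ is of order $L$, and $d\ge L^2\log C$ for large $L$.

**Upper bound on the prior mass.** We show that, for every fixed $\varepsilon\in(0,1)$,
$$\Pi_C(|\mathrm{cor}(f)|\ge2\varepsilon)\le C^{-(1-o(1))r^*}.\tag{10}$$

Draw $K=d$ independent uniform images. By Chebyshev's inequality, for large $L$ the left side is at most twice the probability that the empirical correlation on these images has modulus at least $\varepsilon$. Apply Theorem 1 with $T=d$. Then $\log N=O(L^5)=o(\log C)$, and the diagram is independent of the images.

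Let $l$ be the smallest integer with $\beta^{-l}\ge L^2\log C$, and put
$$r=\big\lfloor(G-1)(L-l-\sqrt L)\big\rfloor.$$
In case (a), $l=\log_G\log C+O(\log L)$. In case (b), both $l$ and $\log_G\log C$ are $o(L)$. In both cases $r=(1+o(1))r^*$.

Fix a diagram of rank at most $r$, and let $a$ be uniform in its group $\mathcal A$. By (8) and L5,
$$|\rho(a)|\le r(1-q_0)^{\sqrt L}+\max_{p\in P_l\text{ free}}|\rho_p(a)|.$$
The first term tends to zero. By L4 and a union bound,
$$\mathbb P(|\rho(a)|>\varepsilon^2/4)\le2d\exp(-cL^2\log C).$$
By L6, under this diagram the empirical correlation has modulus at least $\varepsilon$ with probability at most $\exp(-c'L^2\log C)$. Here $c'>0$ depends on neither $L$ nor the diagram.

The left side of (10) is thus at most
$$2\big[e^{-d}+(N/C)^r+\exp(-c'L^2\log C)\big].$$
This proves (10), and hence the upper bound on $\Pi_C(\mathrm{err}\le\varepsilon)$ for every $\varepsilon<1/2$.

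**Lower bound on the prior mass.** Let $l'=\lfloor\log_G(L^{-1}\log C)\rfloor$. Represent $\tau$ by a teacher with one channel in each layer $j\ge l'$. Below layer $l'$, give each edge its own copy of the channel that it reads, so that this part of the channel graph is a tree. This teacher has
$$\text{rank }(G-1)(L-l')=(1+o(1))r^*,\qquad s\le\kappa(L+G^{l'})\le\kappa L^{-1}\log C.$$
Each of the finitely many gates has an integer representation, so $w\le\kappa$.

Lemma 2 with $R=d^2$ gives $\mathbb P(E)\ge C^{-(1+o(1))r^*}$ and
$$\mathbb E[\mathrm{err}(f)\mid E]\le\kappa sd/R^2+e^{-R/2}\to0.$$
Markov's inequality now gives the lower bound on $\Pi_C(\mathrm{err}\le\varepsilon)$.

**Below the threshold.** Note that $C^{r^*}=2^{n^*}$, and let $n\le(1-\eta)n^*$. The likelihood is at most one. By (10) and Lemma 1 with $\delta=\eta$, for every training sample,
$$\Pi_C(|\mathrm{cor}|\ge2\varepsilon\mid\text{data})\le c_\eta^{-1}\,2^{(1-\eta^2)n^*-(1-o(1))n^*}\to0.$$
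Since $\varepsilon$ is arbitrary, $\mathcal E_n(C)\to1/2$.

**Above the threshold.** Let $n\ge(1+\eta)n^*$, and apply (5) to the teacher just constructed. The ratio $s\log(nd)/n$ decreases in $n$, and it is $O(1/L)$ at $n^*$. Hence $e^t\le2^{n^*}e^{o(n)}$.

Split the integral in (6) according to whether $\mathrm{cor}(f)<\delta$, and use (10) on the other part. This gives
$$\mathbb E\,\Pi_C(\mathrm{err}>\varepsilon\mid\text{data})\le2^{n^*}e^{o(n)}\Big[\Big(\frac{1+\delta}2\Big)^n+2^{-(1-o(1))n^*}(1-\varepsilon)^n\Big].$$
Choose $\delta>0$ with $1+\delta<2^{\eta/(1+\eta)}$. Both terms then tend to zero for every $\varepsilon>0$, so $\mathcal E_n(C)\to0$. ∎

## SM D

Here we prove Theorem 4. In both cases $Z_n\ge e^{-\kappa(n+1)}$. For $\alpha<2$ this follows from Lemma 1. For $\alpha=2$ it follows from Jensen's inequality, because $\mathbb E|f(x)|\le\kappa$. It therefore suffices to prove that for each $\varepsilon\in(0,1)$ there is $c>0$ with
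$$\Pi_C(|\mathrm{cor}(f)|\ge2\varepsilon)\le e^{-cd}\qquad\text{for large }L.\tag{11}$$
As in SM C, we may pass to the empirical correlation on $K=d$ uniform images.

**Case (a).** Apply Theorem 1 with $T=d$. Outside an event of probability $N/C\le e^{-d/2}$, the diagram has rank zero. By L5 with $r=0$ and $l=L$, its group is then all of $\{\pm1\}^{P_0}$. Since $\beta^{-L}=d$ for majority, L4 and L6 give (11).

**Case (b).** For $p\in P_l$, the vectors $(f^{(l)}_{c,p}(x_k))_{k\le K}$, $c\in[C]$, are iid centered Gaussian given the lower layers. Let $\hat\Sigma_p$ be their conditional covariance, and let $\Sigma_p$ be the deterministic covariance for $C=\infty$.

In layer 1 the two matrices coincide, with entries $2\sigma_b^2+2\sigma_w^2\sum_gx_{k,pg}x_{k',pg}$. In higher layers,
$$\Sigma_p=2\sigma_b^2\mathbf 1\mathbf 1^\top+2\sigma_w^2\sum_g\mathbb E_{Z\sim\mathcal N(0,\Sigma_{pg})}\big[\phi(Z)\phi(Z)^\top\big],$$
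and $\hat\Sigma_p$ is given by the same formula with the expectation replaced by the average over the channels of layer $l-1$. In particular, every $\Sigma_p$ is invariant under all pixel flips.

By Hoeffding's inequality, outside an event of probability $2Ld^3e^{-d}$, every entry of every such average is within $\sqrt{2d/C}$ of its conditional mean. Since $\phi$ has two bounded derivatives, Gaussian interpolation shows that $\mathbb E[\phi(Z_k)\phi(Z_{k'})]$ is $\kappa$-Lipschitz in the entries of the covariance of $Z$. By induction over the layers, the entries of $\hat\Sigma-\Sigma$ at the root have modulus at most $\kappa^L\sqrt{d/C}$. This is at most $d^{-2}$ once $C\ge d^\kappa$ with $\kappa$ large enough. In operator norm we then have
$$\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}\le d^{-1/2}.$$

Represent the output as $\hat\Sigma^{1/2}Z$, with $Z$ an independent standard Gaussian vector, and put $Y=\Sigma^{1/2}Z$. With probability at least $1-e^{-d}$ we have $|Z|^2\le9d$. On the intersection of these events,
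$$\frac1K\sum_k|f(x_k)-Y_k|\le3d^{-1/2}.$$
The conditional law of $Y$ given the images is invariant under all pixel flips. Applying L4 and L6 to $Y$, with $\varepsilon/2$ in place of $\varepsilon$, gives (11). ∎
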